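# Clique Detection and the Cost of Approximating the Shapley Value for Finite Path Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value measures how much an edge or a vertex of a graph contributes to an answer of a regular path query. Khalil and Kimelfeld proved that it has a multiplicative approximation scheme (FPRAS) if the language of the query is finite, and only then unless NP ⊆ BPP. When the longest word has length $k$, their scheme for edges draws about $m^{2k}$ samples on a graph with $m$ edges. We study how far this cost can be reduced.

Let $\kappa_K$ be the randomized exponent of detecting a $K$-clique, and let $\omega$ be the exponent of matrix multiplication. For the contribution of vertices, and every finite language with $k\ge5$, we prove that the best exponent of an FPRAS, in the number of vertices, lies between $\kappa_{k-2}$ and $\max(\omega,\kappa_{k-2})$. For edges, the same upper bound holds for every such language, and the same lower bound holds for languages such as $\{a^k\}$. When $k\ge7$, the edge exponent of every finite language lies between $\kappa_{\lceil k/2\rceil}$ and twice that number. The proofs are reductions in both directions and assume no complexity hypothesis. The lower bounds hold for any approximation ratio, on acyclic graphs with exogenous items.

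## 1 Introduction

A regular path query (RPQ) asks whether two vertices of an edge-labeled graph are joined by a path whose label belongs to a given regular language. One answer can be supported by many overlapping paths, and a user may wish to know which parts of the graph matter most. Livshits et al. [14] proposed answering such questions with the Shapley value. The *endogenous* data items are the players of a game, the *exogenous* items are always present, and a coalition wins if it produces the answer.

Khalil and Kimelfeld [12] studied this measure for RPQs and their conjunctions. For edges, exact computation is #P-hard once the language has a word of length three or more. Multiplicative approximation is feasible for finite languages and NP-hard for infinite ones. Their algorithm samples permutations, as in [14], and relies on a *gap property*: if the words have length at most $k$, then a nonzero value is at least $m^{-k}$. This leads to $O(m^{2k}/\epsilon^2)$ samples, although the query itself can be evaluated in linear time.

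Later work by Bienvenu, Figueira and Lafourcade related exact computation to counting [2] and excluded multiplicative approximation for several ontology-mediated queries [3]. Closest to our subject, they showed that deciding whether a fact has a nonzero value is NP-complete for chain queries when the query is part of the input [4]. These results do not identify the exponent needed for a fixed query, and we know of no earlier result that does.

**Contribution.** We show that this exponent is governed by clique detection. Fix a finite language whose longest word has length $k\ge5$.

On the hardness side, deciding whether a *vertex* has a nonzero value is at least as hard as detecting a $(k-2)$-clique, whatever the language is. For *edges* we obtain three clique sizes:

- $k-2$ for languages such as $\{a^k\}$ and $\Sigma^k$;
- $k-o(k)$ whenever all words have the same length and the alphabet is fixed;
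- $\lceil k/2\rceil$ for every language with $k\ge7$.

The hard instances are acyclic and use exogenous items.

On the algorithmic side, we prove a converse for both edges and vertices. A $(1+\epsilon)$-approximation can be computed with $\tilde O(\epsilon^{-2})$ tests for a $(k-2)$-clique and as many Boolean matrix products. For example, when $k=8$, the $m^{16}$ samples are replaced by time $O(n^{4.75})$ on a graph with $n$ vertices.

For vertices, these results determine the exponent up to an additive $\omega-2$, and exactly if $\kappa_{k-2}\ge\omega$. We state everything in terms of the true clique exponents, since recent preprints report refutations of the $k$-Clique Hypothesis and of the Exponential Time Hypothesis (see [19, §1.3]). Our statements are unaffected by such progress, and faster clique algorithms can be plugged into our scheme.

Finally, for edges and the query "is there a path of length at most $k$?", we give an elementary scheme with exponent $\lfloor k/2\rfloor+1$. This explains why our general bound for edges stops near $k/2$.

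Several tools are borrowed. Encoding constraints as forbidden pairs or chords of a path goes back to [9, 10], and one of our reductions uses the clique-minor encoding of Dalirrooyfard and Vassilevska Williams [6]. The algorithm uses canonical witnesses as in Karp, Luby and Madras [13], random tie-breaking in the spirit of the isolation lemma [15], the sprinkling argument of Bollobás and Thomason [5], sampling by self-reduction [11], and a theorem of Dell, Lapinskas and Meeks [7].

**Paper organization.** Sections 2 and 3 contain the definitions. Section 4 states and proves the lower and upper bounds. Section 5 treats bounded-distance queries, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Graphs and Path Queries

A *graph* over a finite alphabet $\Sigma$ is a pair $G=(V,E)$ with $E\subseteq V\times\Sigma\times V$. We write $n=|V|$ and $m=|E|$. Paths may repeat vertices and edges. Given a language $L$ and vertices $s,t$, a path is *matching* if it leads from $s$ to $t$ and its label is in $L$.

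The *height* of a nonempty finite language is the length of its longest word. For a word $w=w_1\cdots w_k$, we write $w[i..j]$ for $w_i\cdots w_j$.

### 2.2 Cliques

The problem $K$-Clique asks whether a simple undirected graph has $K$ pairwise adjacent vertices. Let $\kappa_K$ be the infimum of all $c\ge2$ for which it has a bounded-error randomized algorithm with running time $O(n^c)$.

Let $\mathrm{MM}(n)\ge n^2$ bound the time for multiplying two $n\times n$ Boolean matrices. We can take $\mathrm{MM}(n)=n^{\omega+o(1)}$, where $\omega<2.372$ [1]; a recent preprint gives $\omega\le 9/4$ [17]. Nešetřil and Poljak [16] showed that $\kappa_K\le\omega\lfloor K/3\rfloor+(K\bmod 3)$ for $K\ge3$.

**Theorem 2.1** (Dell, Lapinskas and Meeks [7]). *Fix $K$. Suppose that an $n$-vertex $K$-uniform hypergraph is accessible through an oracle that tells, for disjoint vertex sets $X_1,\dots,X_K$, whether some hyperedge has one vertex in each set. Then the number of hyperedges can be estimated within a factor $1\pm\eta$, with probability at least $9/10$, using $T=\eta^{-2}\log^{O(1)}n$ oracle calls and time $O(nT)$.*

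If the hyperedges are the $K$-cliques of a graph, then an oracle call is an instance of $K$-Clique: keep only the edges that join two different sets $X_i$. The error of a randomized clique algorithm is made negligible by repetition.

## 3 The Shapley Value of Edges and Vertices

We use the two games of [12].

- In the *edge game*, the players are the endogenous edges. For a set $B$ of players, $G\langle B\rangle$ is the subgraph with the exogenous edges and those of $B$.
- In the *vertex game*, the players are the endogenous vertices, and $G\langle B\rangle$ is the subgraph induced by the exogenous vertices and those of $B$.

In both games, $B$ *wins* if $G\langle B\rangle$ contains a matching path, and *loses* otherwise. A player $z\notin B$ is *pivotal* for $B$ if $B$ loses and $B\cup\{z\}$ wins. With $N$ players, the Shapley value of $z$ is

$$\Phi=\sum_{B:\ z\text{ is pivotal for }B}\frac{|B|!\,(N-|B|-1)!}{N!}.$$

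Each fixed language $L$ defines two problems.

| Problem | Input | Goal |
|---|---|---|
| $\mathsf{EdgeShapley}\langle L\rangle$ | $G,s,t$, an endogenous edge $z$ | $\Phi$ in the edge game |
| $\mathsf{VertexShapley}\langle L\rangle$ | $G,s,t$, an endogenous vertex $z$ | $\Phi$ in the vertex game |

By an FPRAS we always mean a multiplicative one: it returns a number in $[\Phi/(1+\epsilon),(1+\epsilon)\Phi]$ with probability at least $1-\delta$. The *exponents* $\alpha_{\mathsf e}(L)$ and $\alpha_{\mathsf v}(L)$ are the infima of all $c\ge2$ for which the respective problem has an FPRAS running in time $n^c\cdot\mathrm{poly}(1/\epsilon,\log(1/\delta))$. The notation $\tilde O$ hides powers of $\log(n/\epsilon)$. All hidden constants may depend on $L$.

**Example 3.1.** Let $L=\{a^5\}$ and label all edges by $a$. Take a path $s,x_1,x_2,x_3,x_4,t$ of endogenous edges, the first of which is $z$. Add an exogenous path of length two from $s$ to $x_1$. The route that avoids $z$ is too long, so $\Phi=1/5$.

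Now add an exogenous edge from $x_2$ to $x_4$. Whenever the other four players are present, there is a route of length five that avoids $z$. Hence $\Phi=0$. A relation between two nonconsecutive vertices of the path has cancelled the contribution of $z$. ∎

## 4 Complexity of Approximation

### 4.1 Results

We say that $K$-Clique *reduces tightly* to one of our problems if, from an $n$-vertex graph $H$, we can build in time $O(n^2)$ an instance with $O(n)$ vertices such that $\Phi>0$ if and only if $H$ has a $K$-clique. A multiplicative approximation of any ratio then decides $K$-Clique.

**Theorem 4.1 (Hardness).** *Let $L$ be a finite language of height $k\ge5$. Using acyclic instances with exogenous items, $K$-Clique reduces tightly to:*

1. *$\mathsf{VertexShapley}\langle L\rangle$ for $K=k-2$;*
2. *$\mathsf{EdgeShapley}\langle L\rangle$ for $K=k-2$, if $L\cap a^*=\{a^k\}$ for some letter $a$;*
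3. *$\mathsf{EdgeShapley}\langle L\rangle$ for $3\le K\le k-2-8|\Sigma|k/\log_2k$, if $L\subseteq\Sigma^k$;*
4. *$\mathsf{EdgeShapley}\langle L\rangle$ for $K=\lceil k/2\rceil$, if $k\ge7$.*

**Theorem 4.2 (Tractability).** *Let $L$ be a finite language of height $k\ge5$. If $(k-2)$-Clique can be solved in randomized time $O(n^c)$, then both $\mathsf{EdgeShapley}\langle L\rangle$ and $\mathsf{VertexShapley}\langle L\rangle$ have an FPRAS with running time*

$$\tilde O\big((n^c+\mathrm{MM}(n))\,\epsilon^{-2}\log(1/\delta)\big).$$

Together, the theorems locate the exponents.

**Corollary 4.3.** *Let $L$ be a finite language of height $k\ge5$.*

1. *We have $\kappa_{k-2}\le\alpha_{\mathsf v}(L)\le\max(\omega,\kappa_{k-2})$.*
2. *The same upper bound holds for $\alpha_{\mathsf e}(L)$. So does the lower bound if $L\cap a^*=\{a^k\}$ for some letter $a$.*
3. *If $k\ge7$, then $\kappa_{\lceil k/2\rceil}\le\alpha_{\mathsf e}(L)\le2\kappa_{\lceil k/2\rceil}$.*

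*Proof.* Only the last inequality needs an argument. Adding a universal vertex shows that $\kappa_K\le\kappa_{K+1}$. Moreover, $\kappa_{2K}\le2\kappa_K$: form a graph on the edges of $H$, and join two of them if they span a 4-clique. Hence $\kappa_{k-2}\le2\kappa_{\lceil k/2\rceil}$. Also, $\omega\le3<2\kappa_{\lceil k/2\rceil}$. ∎

### 4.2 Proof of Hardness

Two vertices of $H$ *clash* if they are equal or nonadjacent. A $K$-clique is thus a $K$-tuple in which no two entries clash. The four reductions use two common components.

**The backbone.** Choose $w\in L$ of length $k$ and a set $\Lambda\subseteq\{1,\dots,k-1\}$. Create layers $V_0=\{s\},V_1,\dots,V_k=\{t\}$. The layer $V_i$ is a copy of $V(H)$ if $i\in\Lambda$, and a single vertex otherwise. Join every vertex of $V_{i-1}$ to every vertex of $V_i$ by an edge labeled $w_i$, but omit the clashing pairs when both layers are copies.

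An $s$–$t$ path of backbone edges is *straight*. It spells $w$ and *selects* a vertex of $H$ for each $i\in\Lambda$. In the edge game, the players are the backbone edges. In the vertex game, they are the vertices of $V_1,\dots,V_{k-1}$.

**Connectors.** Let $i<j$, let $\Gamma\subseteq V_i\times V_j$, and let $\beta$ be a nonempty word. A *$\beta$-connector on $\Gamma$* is built as follows. From each $x\in V_i$, start a fresh path that spells $\beta$ without its last letter. Join its end, by edges with that last letter, to all $y$ with $(x,y)\in\Gamma$.

All the new items are exogenous. The connector has $O(n)$ vertices, and it can be crossed from $x$ to $y$ exactly when $(x,y)\in\Gamma$. Connectors lead to higher layers, so the graph remains acyclic.

An *entry* to $V_j$ is a connector on $\{s\}\times V_j$. A *clash connector* is a connector on the clashing pairs of two copies.

*Proof of Theorem 4.1(1).* Let $\Lambda=\{2,\dots,k-1\}$, and let $z$ be the vertex of $V_1$. Add:

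- for each $i\in\Lambda$, an entry to $V_i$ with the word $w[1..i+1]$;
- for all $i,j\in\Lambda$ with $j\ge i+2$, a clash connector from $V_i$ to $V_j$ with the word $w[i+2..j]$.

Suppose that $H$ has a $(k-2)$-clique. Let $B$ consist of its members, one in each copy. Then $B\cup\{z\}$ wins by a straight path. In $G\langle B\rangle$, no clash connector can be crossed. Every $s$–$t$ path there is an entry followed by backbone edges, and so has length $k+1$. Hence $B$ loses, and $\Phi>0$.

Conversely, suppose that $z$ is pivotal for some $B$. Then $G\langle B\rangle$ has no clash connector from a vertex $x\in V_i$ to a vertex $y\in V_j$ such that $y$ reaches $t$ by backbone edges. Otherwise, the entry to $x$ would give a path in $G\langle B\rangle$ with the label

$$w[1..i+1]\;w[i+2..j]\;w[j+1..k]=w.$$

Take a matching path in $G\langle B\cup\{z\}\rangle$. It passes through $z$, so it uses no entry. It crosses no clash connector, since the last one crossed would be of the excluded kind. It is therefore straight. The same exclusion shows that its selections in nonconsecutive layers do not clash, and the backbone ensures this for consecutive layers. So it selects a $(k-2)$-clique. ∎

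In the edge game, unselected vertices remain in the graph, and a path can chain several connectors through them. The next three reductions make such chains harmless or impossible.

*Proof of Theorem 4.1(2).* Let $w=a^k$ and $\Lambda=\{2,\dots,k-1\}$, and let $z$ be the edge from $s$ to $V_1$. Add an entry to $V_1$ with the word $aa$. For $i,j\in\Lambda$ with $j\ge i+2$, add a clash connector with the word $a^{j-i-1}$.

An $s$–$t$ path that crosses $h$ clash connectors has length $k-h$ if it uses $z$, and $k+1-h$ otherwise. So a matching path through $z$ is straight. A path that avoids $z$ is matching exactly when it crosses one clash connector, and this connector is then preceded and followed by backbone edges.

If a straight path selects a clique, then its edges other than $z$ form a losing set, so $\Phi>0$. Conversely, if $z$ is pivotal for $B$, then $B\cup\{z\}$ contains a straight path. A clash between two of its selections would give a matching path in $G\langle B\rangle$. Hence it selects a clique. ∎

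For a general word, we reuse a backbone edge at an earlier position that carries the same letter. A *$D$-shift* of a position $i\in\{2,\dots,k-1\}$ is an integer $\sigma\in[D,2D)$ such that $i-\sigma\ge2$ and $w_{i-\sigma}=w_i$. The position is *$D$-bad* if it has fewer than two $D$-shifts.

**Lemma 4.4.** *For every $w\in\Sigma^k$ there is a $D\ge1$ for which at most $8|\Sigma|k/\log_2k$ positions are $D$-bad.*

*Proof.* Fix a letter, and let $o_1<o_2<\cdots$ be its occurrences in positions $2,\dots,k-1$. Suppose that the occurrence $i$ is $D$-bad, and let $o_j$ be the first occurrence greater than $i-D$. Then $o_j\le i<o_j+D$.

If $j\ge3$, then $o_{j-2}\le i-2D$, since otherwise $o_{j-2}$ and $o_{j-1}$ would provide two shifts. In that case $o_j-o_{j-2}>D$. The number of $D$-bad occurrences is therefore at most

$$2D+D\cdot|\{j\ge3: o_j-o_{j-2}>D\}|.$$

Summed over the powers of two $D\in[1,k]$, this is at most $4k+2\sum_{j\ge3}(o_j-o_{j-2})\le8k$. Now sum over the letters and average over the more than $\log_2k$ values of $D$. ∎

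*Proof of Theorem 4.1(3).* Take $D$ from Lemma 4.4, and let $\Lambda$ consist of $K$ positions that are not $D$-bad. From left to right, choose a $D$-shift $\sigma_i$ for each $i\in\Lambda$, such that $\sigma_i\ne\sigma_{i-1}$ whenever $i-1\in\Lambda$. Let $z$ be the edge from $s$ to $V_1$. Add:

- for each $i\in\Lambda$, an entry to $V_{i-1}$ with the word $w[1..i-\sigma_i-1]$;
- for all $i<j$ in $\Lambda$, a clash connector from $V_i$ to $V_j$ with the word $w[i-\sigma_i+1..j]$.

Compared with the backbone, the entry for $i$ saves $\sigma_i$ edges, and a clash connector that leaves $V_i$ costs $\sigma_i$ extra edges.

Suppose that $z$ is pivotal for $B$. A matching path in $G\langle B\cup\{z\}\rangle$ uses $z$ and has length $k$, so it is straight. Assume that its selections in layers $i<j$ clash. Take the entry for $i$, then the $i$th edge of the straight path, then the clash connector, and then the rest of the straight path. This route avoids $z$, and it spells $w$ because $w_i=w_{i-\sigma_i}$. This is a contradiction, so the path selects a clique.

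Conversely, let a straight path select a clique, and let $B$ consist of its edges other than $z$. Assume that $G\langle B\rangle$ has an $s$–$t$ path of length $k$. It begins with the entry for some $i$. Since all shifts lie in $[D,2D)$, it crosses exactly one clash connector, and that connector leaves a layer $i'\ge i-1$ with $\sigma_{i'}=\sigma_i$. By the choice of shifts, $i'\ge i$.

The connector is thus preceded and followed by edges of $B$. So it joins two selected vertices, which is impossible. Hence $B$ loses and $\Phi>0$. ∎

For particular words this construction gives more. If $w$ has period $\rho$, then $D=2\rho$ allows $K=k-3\rho-2$.

*Proof of Theorem 4.1(4).* Let $h=K-2\ge2$, so that $2h+3\le k$. The set $\Lambda$ consists of the *left* layers $1,\dots,h$ and the *right* layers $h+3,\dots,2h+2$. Let $z$ be the edge from $V_{h+1}$ to $V_{h+2}$.

Assign to the left layers, in order, the *roles* $1,2,5,6,\dots,K$. Assign to the right layers the roles $3,4,5,6,\dots,K$. For each left layer $i$ and right layer $j$, add a $w[i+1..j]$-connector. It is on the pairs of distinct vertices of $H$ if the two roles are equal, and on the clashing pairs otherwise.

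Every $s$–$t$ path spells $w$. A path that avoids $z$ crosses exactly one connector, which is preceded and followed by backbone edges. As in the proof of part (2), it follows that $\Phi>0$ if and only if some straight path has no two vertices joined by a connector.

A $K$-clique gives such a path, by selecting its $r$th member in the layers of role $r$. Conversely, such a path selects a single vertex for each role. The backbone excludes a clash between roles 1 and 2, and between roles 3 and 4. Every other pair of roles occurs on opposite sides, so the connectors exclude a clash there. ∎

**Remark 4.5.** The last construction is polynomial in $n$ and $k$, and it uses only that $L$ contains a word of length $k$. For every infinite regular language, it therefore shows that deciding $\Phi>0$ is NP-hard on acyclic graphs with exogenous edges. The acyclic case was raised as a question in [12].

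### 4.3 Proof of Tractability

In the vertex game, the case $z\in\{s,t\}$ is easy. If a matching path exists, then $z$ is pivotal whenever it comes last among the players of that path in a random permutation. Hence $\Phi=0$ or $\Phi\ge1/(k+1)$, and sampling $O(\epsilon^{-2}\log(1/\delta))$ permutations suffices. We exclude this case and treat both games together.

Let $R_p$ be the random set that contains each player other than $z$ independently with probability $p$. Let $I(p)$ be the probability that $z$ is pivotal for $R_p$. The beta integral gives Owen's formula [18]:

$$\Phi=\int_0^1I(p)\,dp.$$

Throughout, $P$ ranges over the matching paths of $G$ that contain $z$. Let $S_P$ be the set of players on $P$ other than $z$, and let $\ell_P=|S_P|\le k$. If $z$ is pivotal for some set, then it is pivotal for some $S_P$. So, as in [12], either $\Phi=0$ or $\Phi\ge N^{-k-1}$.

We first build an estimator of bounded relative variance that sums over paths. We then evaluate it by counting cliques.

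#### Candidates

For each edge $f$ and position $i\in\{1,\dots,k\}$, draw an independent *priority* $g_i(f)\in\{0,1,\dots\}$ with $\Pr[g_i(f)\ge b]=2^{-b}$. The *signature* of a path $f_1\cdots f_\lambda$ is $(g_1(f_1),\dots,g_\lambda(f_\lambda))$. A path *beats* another if it is shorter, or if it has the same length and a lexicographically larger signature.

**Lemma 4.6.** *In any fixed nonempty set of matching paths, the expected number of paths that no other member beats is at most $2^k$.*

*Proof.* First, among any nonempty set of independent priorities, the expected number that attain the maximum is at most two. This is clear for a single priority. Otherwise, condition on all priorities but one. The remaining one is exactly twice as likely to reach their maximum as to exceed it, and at most one priority exceeds all the others.

Now keep only the shortest paths of the set. Let $F_i$ consist of those of their length-$i$ prefixes that have the largest signature, so that $|F_0|=1$. The set $F_i$ depends only on $g_1,\dots,g_i$. The same is true of the set $E_i$ of edges that extend a member of $F_i$ to a longer prefix.

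Each member of $F_{i+1}$ is a member of $F_i$ followed by an edge that maximizes $g_{i+1}$ on $E_i$. Hence $\mathbb E|F_{i+1}|\le2\,\mathbb E|F_i|$. ∎

Let $R$ be a set of players with $z\notin R$. We call $P$ a *candidate for $R$* if

1. $R\cup S_P$ loses, and
2. no matching path of $G\langle R\cup S_P\cup\{z\}\rangle$ beats $P$.

Fix an order on the edges. A candidate is *canonical* if it is lexicographically first among the matching paths of that graph with the same length and signature.

Whether a given candidate is canonical can be tested in time $O(n^2)$. Form the layered product of the graph with a deterministic automaton for $L$, keeping at each step only the edges of the required priority. Discard the states from which acceptance at $t$ in the last layer is impossible, and find the first path greedily.

For fixed priorities, define

$$c_P(p)=\Pr[P\text{ is a candidate for }R_p],\qquad J(p)=\sum_Pp^{\ell_P}c_P(p),$$

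and consider the random variable

$$W(p)=\sum_Pp^{\ell_P}\,\mathbf 1[P\text{ is a candidate for }R_p].$$

We write $\|X\|=(\mathbb EX^2)^{1/2}$.

**Lemma 4.7.** *The following hold for $0<p\le1$.*

1. *For all priorities, $I(p)=\sum_Pp^{\ell_P}\Pr[P\text{ is canonical for }R_p]$.*
2. *The expectation of $\int_0^1J$ over the priorities is at most $2^k\Phi$.*
3. *For all priorities, $p\,\|W(p)\|\le4^{k+1}\int_{p/4}^{p/2}J$.*

*Proof.* Fix $R$, and consider the candidates $P$ for $R$ that satisfy $S_P\subseteq R$. If $z$ is not pivotal for $R$, there are none. If it is pivotal, they are exactly the unbeaten matching paths of $G\langle R\cup\{z\}\rangle$. Exactly one of these is canonical, and by Lemma 4.6 their expected number is at most $2^k$.

Being a candidate for $R_p$, or canonical for $R_p$, depends only on $R_p\setminus S_P$. It is thus independent of the event $S_P\subseteq R_p$, which has probability $p^{\ell_P}$. Taking expectations proves (1). It also gives $\mathbb E J(p)\le2^kI(p)$, and integration proves (2).

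For (3), let $p'\in[p/4,p/2]$. Since $1-(1-p')^2\le p$, we can generate $R_p$ so that it contains two independent copies of $R_{p'}$. A candidate for a set is a candidate for each of its subsets. Therefore $c_P(p)\le c_P(p')^2$, and the triangle inequality gives

$$\|W(p)\|\le\sum_Pp^{\ell_P}\sqrt{c_P(p)}\le\sum_Pp^{\ell_P}c_P(p')\le4^kJ(p').$$

Integrate over $p'\in[p/4,p/2]$. ∎

#### From counting candidates to the Shapley value

Let $M=\lceil\log_2(20km)\rceil$ and $d=(k+1)\lceil\log_2n\rceil$. A *box* is a constraint of the form $x_0\in X_0,\dots,x_\lambda\in X_\lambda$ on the vertex sequence of a path.

**Lemma 4.8.** *Let $\tau(n)\ge n^2$. Suppose that, for every $R$ and all priorities bounded by $M$, the candidates for $R$ are partitioned into $\log^{O(1)}n$ possibly empty classes, such that the paths of a class share their label and their value $\ell_P$. Suppose also that in time $\tilde O(\tau(n))$ we can*

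- *list descriptions of the classes, and*
- *estimate the number of members of a given class in a given box, within a factor $1\pm1/(4d)$ and with probability at least $3/4$.*

*Then $\Phi$ has an FPRAS with running time $\tilde O(\tau(n)\,\epsilon^{-2}\log(1/\delta))$.*

*Proof.* If $\Phi=0$, there are no candidates, and the algorithm below returns zero whenever its estimates are accurate. So assume that $\Phi>0$.

*Priorities and estimates.* Draw the priorities once, and abort if one exceeds $M$. By the union bound, Lemma 4.7(2) and Markov's inequality, with probability at least $9/10$ we do not abort and

$$\int_0^1J\le20\cdot2^k\Phi.$$

Fix such priorities. The algorithm will request $\tilde O(\epsilon^{-2})$ estimates. By taking medians, we ensure that all of them are accurate with probability at least $19/20$. We analyze the ideal run in which each inaccurate estimate is replaced by the exact count. It differs from the real run with probability at most $1/20$.

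*Sampling from a class.* An accurate estimate tells whether a class $\mathcal C$ is empty. If it is not, encode the vertex sequences of its members by at most $d$ bits, and choose these bits one at a time. A prefix of bits defines a box. At each step, estimate the counts of the two extensions and choose between them in proportion to the estimates. Let $\pi(P)$ be the product of the probabilities of the choices that lead to the resulting path $P$.

We may regard the estimates for all prefixes as drawn in advance. Given these, each $P\in\mathcal C$ is returned with probability exactly $\pi(P)$. Each branching probability is at least $1-1/(2d)$ times the true proportion. Hence $\pi(P)\ge1/(2|\mathcal C|)$.

*One round.* Let $b^*=\lceil\log_2(2N^{k+1}/\epsilon)\rceil$. Draw $u$ uniformly from $[1/2,1]$. For $b=0,\dots,b^*$, set $p_b=u2^{-b}$, draw $R_{p_b}$, and sample one path from each nonempty class of its candidates. The result of the round is

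$$Y=\sum_{b=0}^{b^*}2^{-b-1}\sum_{P\text{ sampled for }b}\frac{p_b^{\ell_P}}{\pi(P)}\,\mathbf 1[P\text{ is canonical for }R_{p_b}].$$

By Lemma 4.7(1), the inner sum has expectation $I(p_b)$ given $u$. As $p_b$ is uniform on $[2^{-b-1},2^{-b}]$, we get

$$\mathbb EY=\int_{2^{-b^*-1}}^1I(p)\,dp.$$

The omitted part of the integral is at most $2^{-b^*-1}\le\epsilon\Phi/4$.

Since $\ell_P$ is constant on a class and $1/\pi(P)\le2|\mathcal C|$, the inner sum is at most $2W(p_b)$. Also, $2^{-b-1}\le p_b$, and the intervals $[p_b/4,p_b/2]$ have disjoint interiors. For every $u$, Lemma 4.7(3) therefore gives

$$\|Y\|\le2\sum_bp_b\|W(p_b)\|\le2\cdot4^{k+1}\int_0^1J\le160\cdot8^k\,\Phi.$$

*Averaging.* By Chebyshev's inequality, the mean of $O(\epsilon^{-2})$ independent rounds is within $\epsilon\Phi/8$ of $\mathbb EY$ with probability at least $19/20$. The function $I$ is $N$-Lipschitz, so drawing $u$ with $O(\log(n/\epsilon))$ bits changes $\mathbb EY$ by at most another $\epsilon\Phi/8$.

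Altogether, the error is at most $\epsilon\Phi/2$ with probability at least $4/5$. The median of $O(\log(1/\delta))$ independent runs gives the FPRAS. ∎

#### From candidates to cliques

The priorities take few values. This lets us decide candidacy from a small amount of information about each *pair* of vertices of the path.

Fix $R$ and priorities bounded by $M$. A *link* is a nonempty path of $G$ of the following kind. In the edge game, each of its edges is exogenous or in $R$. In the vertex game, each of its inner vertices is exogenous or in $R$. The *signature at offset $i$* of a link $f_1\cdots f_h$ is $(g_{i+1}(f_1),\dots,g_{i+h}(f_h))$.

The *type* of an ordered pair $(x,y)$ of vertices records the following.

- (a) Whether $x=y$ and, in the vertex game, whether $x$ is exogenous, is $z$, or is another player.
- (b) For each letter $a$, whether $(x,a,y)$ is an edge. If so, the type records its $k$ priorities and, in the edge game, whether it is exogenous, is $z$, or is another player.
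- (c) For each nonempty word $\beta$ and offset $i\ge0$ with $i+|\beta|\le k$, the largest signature at offset $i$ of a link from $x$ to $y$ labeled $\beta$, or the absence of such a link.

There are $(M+2)^{O(1)}=\log^{O(1)}n$ types. The types of all pairs can be computed in time $\tilde O(\mathrm{MM}(n))$. Indeed, for each word, offset and possible signature, the pairs joined by a corresponding link are given by a product of $O(k)$ Boolean matrices.

Consider a word $w\in L$ of length $\lambda$ and vertices $s=x_0,x_1,\dots,x_\lambda=t$. Their *profile* consists of $w$ and the types of all pairs $(x_i,x_j)$ with $0\le i,j\le\lambda$.

**Lemma 4.9.** *From the profile alone, we can compute in time $\tilde O(1)$ whether the word and the vertices form a candidate $P$ for $R$, and if so the value $\ell_P$.*

*Proof.* Items (a) and (b) tell whether they form a path $P$ that contains $z$, and how many distinct players it has.

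Consider a path from $s$ to $t$ in $G\langle R\cup S_P\cup\{z\}\rangle$. In the edge game, cut it before and after each edge of $P$. In the vertex game, cut it at each vertex of $P$. Every piece is an edge of $P$ or a link between two vertices of $P$. Conversely, every concatenation of such pieces lies in that graph.

The paths of $G\langle R\cup S_P\rangle$ have the same description, except that $z$ may not be a piece (in the edge game) or an end of a piece (in the vertex game).

For paths of length at most $k$, there are only constantly many ways to choose the positions in $P$ of the ends of the pieces, the kinds of the pieces, and their labels. The profile tells which choices are realized. For each choice, the largest signature is obtained by maximizing the signature of each piece at its offset, and the profile records these maxima. This decides both conditions in the definition of a candidate. ∎

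*Proof of Theorem 4.2.* We apply Lemma 4.8 with one class for each profile that passes the test of Lemma 4.9. There are $\log^{O(1)}n$ profiles.

In a class, the vertices at positions $0$ and $\lambda$ are fixed. The profile also specifies where $z$ occurs, and if $\lambda=k$, this fixes the vertex at some inner position. So at most $k-2$ positions are free.

Given a box, first check that the fixed vertices agree with it and have the prescribed types among themselves. If not, the count is zero. Otherwise, build a multipartite graph with one part for each free position. The part contains the vertices that the box allows there and that have the prescribed types with themselves and with the fixed vertices. Join two vertices of different parts if both ordered pairs have the prescribed types. Add parts consisting of one universal vertex until there are $k-2$ parts.

This graph has $O(n)$ vertices, and its $(k-2)$-cliques correspond bijectively to the members of the class in the box. Theorem 2.1, with $\eta=1/(4d)$, estimates their number in time $\tilde O(n^c+n^2)$. Thus Lemma 4.8 applies with $\tau(n)=n^c+\mathrm{MM}(n)$. ∎

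## 5 Bounded-Distance Queries

For edges and arbitrary languages, Theorem 4.1 reaches only cliques of size $\lceil k/2\rceil$. We now show an obstacle to going further. Let $\Sigma^{\le k}$ be the set of all words of length at most $k$.

**Theorem 5.1.** *For $k\ge5$, the problem $\mathsf{EdgeShapley}\langle\Sigma^{\le k}\rangle$ has an FPRAS with running time $\tilde O(n^{\lfloor k/2\rfloor+1}\epsilon^{-2}\log(1/\delta))$. It uses no fast matrix multiplication.*

A tight reduction from $K$-Clique with $K>\lfloor k/2\rfloor+1$ would turn this elementary scheme into a clique algorithm that is polynomially faster than exhaustive search. For odd $k$, this applies to any increase of the clique size in Theorem 4.1(4). By Theorem 4.1(1), the same running time for *vertices* would detect $(k-2)$-cliques in roughly the square root of the time of exhaustive search. We do not claim an unconditional separation between the two games.

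The proof uses the fact that shortcuts compose. A set $F$ of pairs $(i,j)$ with $i<j$ is *flat* if no index is both the first entry of a pair and the second entry of a pair. The next identity is an instance of Möbius inversion in a convex geometry [8].

**Lemma 5.2.** *If $C$ is a finite transitive set of pairs $(i,j)$ with $i<j$, then*

$$\mathbf 1[C=\emptyset]=\sum_{F\subseteq C,\ F\text{ flat}}(-1)^{|F|}.$$

*Proof.* The identity holds when the sum ranges over all $F\subseteq C$. Group these sets by their transitive closure $T\subseteq C$. The sets with closure $T$ are those that lie between the cover relation of $T$ and $T$ itself. Their signs cancel unless these two relations coincide, that is, unless $T$ is flat. ∎

*Proof of Theorem 5.1.* We apply Lemma 4.8. A candidate is now a shortest $s$–$t$ path of its graph, and hence simple. Define a class by fixing the label, of length $\lambda$, the signature $\gamma$, the position $r$ of $z$, and the positions that hold players. Let $\mathcal Q$ be the set of all $s$–$t$ paths with these parameters.

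*Conflicts.* For $i<j$, we say that $(i,x)$ *conflicts with* $(j,y)$ if $G\langle R\rangle$ has a possibly empty path $Q$ from $x$ to $y$ whose *excess* $|Q|-(j-i)$ satisfies one of the following conditions.

1. The excess is negative.
2. The excess is zero, and the signature of $Q$ at offset $i$ is larger than $\gamma[i+1..j]$.
3. The excess is at most $k-\lambda$, and $i<r\le j$.

All conflicts can be computed in time $\tilde O(n^3)$ by naive matrix products.

The conflict relation is transitive. Indeed, excesses add under concatenation, so two conflicts of the first two kinds compose to one of these kinds. Of two consecutive conflicts, at most one is of the third kind. The other then has excess at most zero, so their composition is of the third kind.

*Candidates have no conflicts, and conversely.* We claim that $P\in\mathcal Q$, with vertices $x_0,\dots,x_\lambda$, is a candidate if and only if no $(i,x_i)$ conflicts with any $(j,x_j)$.

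Suppose that a candidate has a conflict, and replace its segment from $x_i$ to $x_j$ by $Q$. In the first two cases, we get a matching path that beats $P$. In the third, we get a matching path that avoids $z$. Both are impossible.

Now suppose that there is no conflict. The $x_i$ are distinct, since the empty path has negative excess. Cut any $s$–$t$ path $P'$ of $G\langle R\cup S_P\cup\{z\}\rangle$ into pieces as in Lemma 4.9. Assign to a piece from $x_i$ to $x_j$ its length minus $j-i$ as its excess, also when $j\le i$. These excesses are nonnegative and sum to $|P'|-\lambda$. So $P'$ is not shorter than $P$.

If $|P'|=\lambda$, then each piece occupies the same positions as the segment it replaces, and its signature is no larger. So $P'$ does not beat $P$. If $P'$ avoids $z$, then one of its links leads from an index $i<r$ to an index $j\ge r$. That link has excess greater than $k-\lambda$, so $|P'|>k$. This proves the claim.

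*Counting.* By the claim and Lemma 5.2, the number of members of the class in a box is $\sum_{F\text{ flat}}(-1)^{|F|}N_F$. Here $N_F$ counts the paths of $\mathcal Q$ in the box that have a conflict at every pair of $F$.

At most $k-2$ positions are free. Since $F$ is flat, either its first entries or its second entries include at most $\lfloor k/2\rfloor-1$ free positions. Enumerate the vertices at these positions. Each remaining conflict condition then concerns at most one unknown vertex, so dynamic programming along the path counts the completions in time $\tilde O(n^2)$.

Thus Lemma 4.8 applies, with exact counts and $\tau(n)=n^{\lfloor k/2\rfloor+1}$. ∎

## 6 Concluding Remarks

The dichotomy of Khalil and Kimelfeld places all finite languages on the tractable side of approximation. We have measured the cost within that side. For vertices and height $k\ge5$, it is the cost of $(k-2)$-Clique, apart from Boolean matrix multiplication and polylogarithmic factors. For edges, the same is true of the hardest languages of each such height, and for $k\ge7$ the exponent of every language is determined within a factor of two.

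Three questions remain open. The first is the exact edge exponent of each finite language; Section 5 suggests that it depends on more than the height. The second is the exponent on graphs without exogenous items, where our algorithm applies but our reductions do not. The third is a corresponding classification for conjunctions of RPQs, where the paths of different atoms can interfere with one another.

## References

1. J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou. More asymmetry yields faster matrix multiplication. SODA 2025.
2. M. Bienvenu, D. Figueira and P. Lafourcade. When is Shapley value computation a matter of counting? PODS 2024. arXiv:2312.14529.
3. M. Bienvenu, D. Figueira and P. Lafourcade. Shapley value computation in ontology-mediated query answering. KR 2024. arXiv:2407.20058.
4. M. Bienvenu, D. Figueira and P. Lafourcade. How hard is it to decide if a fact is relevant to a query? KR 2026. arXiv:2604.22422.
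5. B. Bollobás and A. Thomason. Threshold functions. *Combinatorica* 7, 1987.
6. M. Dalirrooyfard and V. Vassilevska Williams. Induced cycles and paths are harder than you think. FOCS 2022. arXiv:2209.01873.
7. H. Dell, J. Lapinskas and K. Meeks. Approximately counting and sampling small witnesses using a colorful decision oracle. *SIAM J. Comput.* 51, 2022.
8. P. H. Edelman and R. E. Jamison. The theory of convex geometries. *Geom. Dedicata* 19, 1985.
9. H. N. Gabow, S. N. Maheshwari and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Trans. Softw. Eng.* 2, 1976.
10. R. Haas and M. Hoffmann. Chordless paths through three vertices. *Theor. Comput. Sci.* 351, 2006.
11. M. Jerrum, L. Valiant and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theor. Comput. Sci.* 43, 1986.
12. M. Khalil and B. Kimelfeld. The complexity of the Shapley value for regular path queries. ICDT 2023. arXiv:2212.07720.
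13. R. Karp, M. Luby and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* 10, 1989.
14. E. Livshits, L. Bertossi, B. Kimelfeld and M. Sebag. The Shapley value of tuples in query answering. ICDT 2020. arXiv:1904.08679.
15. K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.
16. J. Nešetřil and S. Poljak. On the complexity of the subgraph problem. *Comment. Math. Univ. Carolin.* 26, 1985.
17. OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, October 2026.
18. G. Owen. Multilinear extensions of games. *Management Sci.* 18, 1972.
19. Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations. Preprint, arXiv:2612.27091, December 2026.
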